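# Worst-Case Hubs of MultiVCRank in Image Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract**—MultiVCRank ranks images by a random walk on a hypergraph whose hyperedges are visual concepts and whose weights are Gaussian affinities, self-affinities included. We ask how large a score one image can receive when the query favours no image, and we determine the worst case over databases for fixed restart parameters. Consider $m$ images, a uniform image prior, damping factor $\rho$, and feature dimension at least $(\ln m)^2$. The largest possible score is $\Theta(m^{-1/2})$ if each image has one concept. It is $\Theta((\log m)^{-\kappa})$, with $\kappa=\log_2\frac{s-\rho}{(s-1)\rho}$, if each image has at most $s$ concepts for a fixed $s\ge2$. In a fixed dimension $d$, with any number of concepts, the ratio of the largest score to the largest prior is bounded if and only if $\rho(4/3)^{d/2}<1$, and we find its exact supremum. With one concept per image, this ratio is bounded for every $\rho<1$. The upper bounds hold for all solutions of the ranking equations. Each lower bound exhibits one solution, which is the only one when the restart parameters exceed $1/2$.

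## I. INTRODUCTION

Region-based image retrieval describes an image by the visual concepts that it contains. The MultiVCRank scheme of Li, Ye and Ng [1] gives each concept its own Gaussian affinity graph, normalizes each graph, and mixes the resulting random walks. The mixing weights are the relevance scores of the concepts. They are computed together with the association scores of the images, starting from priors supplied by the query.

A known weakness of similarity search is that some items, called hubs, are returned because of their position in the data, whatever their relevance [2], [3]. This suggests a question about MultiVCRank: *how much score can the hypergraph give to one image if the image prior singles out none?* For an arbitrary weighted graph the answer is a constant fraction, as a star shows. Gaussian affinities are more rigid, because images close to a common neighbour also spend weight on each other. On the other hand, every concept has its own geometry, so an image can collect score in one concept and pass it on in another.

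In this paper, we determine the outcome of these two effects.

1. In high dimension, a second concept per image raises the worst-case score from order $m^{-1/2}$ to an inverse power of $\log m$. We find the exact power for every number of concepts per image (Theorem 1).
2. In fixed dimension, arbitrarily strong hubs become possible at an explicit threshold, below which we obtain the optimal constant. There is no such threshold with one concept per image (Theorem 2).
3. Above the threshold, a hub can exceed its prior by a power of $m$. Our bound on the exponent of its score is asymptotically sharp as the dimension grows (Theorem 3).

The main idea is that consecutive steps in one concept, however many, can at most replace the largest probability by its square root. A strong hub therefore needs about $\log_2\log m$ changes of concept, and we compute the exact cost of each change.

Section II discusses earlier work. Section III states the results, Section IV evaluates them numerically, and Section V concludes. The main proofs are in the appendices.

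## II. RELATED WORK

### A. Tensor-Based Ranking

MultiVCRank builds on MultiRank [4] and HAR [5], and is related to multilinear PageRank [6]. The theory in these papers concerns existence, uniqueness and convergence, and does not use the Gaussian form of the weights. We know of no earlier bound showing that the MultiVCRank scores under a uniform prior must tend to zero as $m$ grows.

### B. Hubs

Hubness has been studied for nearest-neighbour lists in high dimension [2] and in image search [3]. Large PageRank values in random directed graphs have been analysed by recursions on trees [7]. Those models prescribe the degree distribution, whereas our graphs must come from points in Euclidean space.

### C. Normalized Kernels

The closest mathematical results concern one step with one kernel. A bound on the total weight received by a point is a condition in Stone's consistency theorem [8]. Devroye and Krzyżak [9] prove such a bound for a class containing the Gaussian kernel, by a covering argument with a dimension-dependent constant. For averages over balls, Aldaz [10] characterizes uniform boundedness by a Besicovitch intersection property. Iterating a covering bound gives a sufficient condition for the absence of hubs. It gives neither the threshold nor a dimension-free estimate.

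Our constant $(4/3)^{d/2}$ is also the exponential order of the classical Chabauty–Shannon–Wyner lower bound on kissing numbers [11]. We borrow two techniques. Lemma 2(c) adapts the exponential weights of Davies [12], and its rate parallels Vogt's estimate for semigroups with Gaussian bounds [13]. Splitting a walk into runs is standard for random walks on free products [14].

## III. HUBS IN THE MULTIVCRANK SCHEME

### A. Problem Definition

A database has $m$ images and $n$ hyperedges (concepts) $E_1,\dots,E_n$ that cover them. Image $i\in E_k$ has a feature vector $g(i,k)\in\mathbb R^d$. We absorb the bandwidth into the features and write $K(g,u)=e^{-\|g-u\|^2}$. The tensor of [1] is

$$t_{i,j,k}=\begin{cases}K\big(g(i,k),g(j,k)\big),& i,j\in E_k,\\ 0,&\text{otherwise}.\end{cases}\tag{1}$$

In particular, $t_{i,i,k}=1$ for $i\in E_k$. Translating all features of one concept does not change (1), so the concepts can always be taken to be well-separated clusters.

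The tensors $T^{(1)},T^{(2)},T^{(3)}$ are obtained by normalizing (1) over $i$, $j$ and $k$, respectively. A zero fibre is replaced by the uniform distribution. Given probability vectors $o$ (the image prior) and $r$ (the concept prior), and parameters $\alpha,\beta,\gamma\in(0,1)$, MultiVCRankII solves

$$\begin{aligned}x&=(1-\alpha)T^{(1)}yz+\alpha o,\\ y&=(1-\beta)T^{(2)}xz+\beta o,\\ z&=(1-\gamma)T^{(3)}xy+\gamma r\end{aligned}\tag{2}$$

in probability vectors, and ranks the images by $x$. A solution exists by Brouwer's theorem. It is unique if $\alpha,\beta,\gamma>1/2$, by the contraction estimate in [1, Appendix B], which does not use irreducibility.

We study $\|x\|_\infty$ in terms of $\varepsilon=\|o\|_\infty$. Put

$$a=1-\alpha,\qquad b=1-\beta,\qquad \rho=\sqrt{ab},\qquad \Lambda_d=(4/3)^{d/2}.$$

We call $\rho$ the damping factor. For $s\ge2$, put

$$\lambda_s=\frac{s-\rho}{(s-1)\rho},\qquad \kappa_s=\log_2\lambda_s .$$

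These decrease to $\lambda_\infty=1/\rho$ and $\kappa_\infty=\log_2(1/\rho)$. The letters $c,C$ denote positive constants that do not depend on $m$ or $\varepsilon$.

### B. Expansion of the Association Scores

Let $B_k$ be the $k$th slice of (1) with its nonzero columns normalized, and let $B=\sum_k z_kB_k$. The slices are symmetric, so $T^{(1)}$ and $T^{(2)}$ act through the same column-stochastic matrix $P$. On a probability vector $y$,

$$Py=By+\delta(y)\mathbf 1/m,\qquad \delta(y)=1-\|By\|_1\in[0,1].$$

If $\alpha=\beta$, then $x-y=-aP(x-y)$, and so $x=y$. Thus MultiVCRankI is the case $\alpha=\beta$ of (2), with its second parameter renamed $\gamma$. All our results apply to it with $\rho=1-\alpha$.

The first two equations of (2) read $x=aBy+v_0$ and $y=bBx+v_1$, where

$$v_0=\alpha o+a\,\delta(y)\mathbf 1/m,\qquad v_1=\beta o+b\,\delta(x)\mathbf 1/m .$$

Therefore

$$x=\sum_{t\ge0}w_tB^tv_{t\bmod 2},\qquad w_{2t}=(ab)^t,\quad w_{2t+1}=a(ab)^t.\tag{3}$$

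Since $1/m\le\varepsilon$, both $v_0$ and $v_1$ satisfy $\|v\|_1\le1$, $\|v\|_\infty\le\varepsilon$ and $v\ge\min(\alpha,\beta)\,o$. Define $h(v)=\sum_{t\ge0}\rho^tB^tv$. Then, entrywise,

$$c\,h(o)\le x\le C\big(h(v_0)+h(v_1)\big),\tag{4}$$

with $c,C$ depending only on $\alpha,\beta$.

Our upper bounds hold for every $z$. For the lower bounds we control $z$ by symmetry. Call a database *cyclic* if some permutation $\pi$ of the images satisfies $t_{\pi i,\pi j,k+1}=t_{i,j,k}$, with $k$ taken modulo $n$.

**Lemma 1:** For a cyclic database with uniform $o$ and $r$, Eq. (2) has a solution in which $z$ is uniform.

*Proof:* Fix $z$ uniform. The first two equations have a unique solution $(x,y)$, which is a pair of probability vectors. By uniqueness it is $\pi$-invariant. Hence $T^{(3)}xy$ is invariant under $k\mapsto k+1$. It is therefore uniform, and the third equation holds. ∎

### C. A Single Visual Concept

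**Lemma 2:** Let $g_1,\dots,g_N\in\mathbb R^d$ and $A=[K(g_i,g_j)]$. Let $D$ be the diagonal matrix of column sums of $A$, and let $W=AD^{-1}$. For every $t\ge1$:

(a) each row of $W^t$ has Euclidean norm at most $1$;

(b) each row of $W$ has sum at most $\Lambda_d$;

(c) each row of $W^t$ has sum at most $(3t)^{d/4}$.

Part (a) holds for every entrywise nonnegative, positive semidefinite $A$ with unit diagonal.

See Appendix A for the proof.

### D. Dimension-Free Bounds

**Theorem 1:** Suppose that each image belongs to at most $s$ concepts and that $\varepsilon<1$. In every dimension, every solution of (2) satisfies

$$\|x\|_\infty\le\begin{cases}C\sqrt\varepsilon,& s=1,\\ C\,(\ln(1/\varepsilon))^{-\kappa_s},& 2\le s\le\infty.\end{cases}$$

Conversely, fix a finite $s$. For all large $m$ and all $d\ge(\ln m)^2$, there is a database with $m$ images, $s$ concepts and features in $\mathbb R^d$ for which (2), with uniform $o$ and $r$, has a solution with

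$$\|x\|_\infty\ge\begin{cases}c\,m^{-1/2},& s=1,\\ c\,(\ln m)^{-\kappa_s},& s\ge2.\end{cases}$$

The constants depend only on $\alpha,\beta,s$.

See Appendix B for the proof. Since $\kappa_s\to\kappa_\infty$, the exponent for $s=\infty$ is also optimal.

The jump between $s=1$ and $s=2$ comes from normalizing the concepts before mixing them. In our examples every image has every concept, so any convex combination of the unnormalized slices is positive semidefinite with unit diagonal. By Lemma 2(a), PageRank on such a combination, with a uniform prior, gives no image more than $m^{-1/2}$.

### E. The Threshold in Fixed Dimension

Let $\Gamma_d$ be the supremum of $\|x\|_\infty/\|o\|_\infty$ over all databases with features in $\mathbb R^d$, all priors, and all solutions of (2).

**Theorem 2:** We have

$$\Gamma_d=\begin{cases}\dfrac{1+a\Lambda_d}{1-ab\Lambda_d^2},&\rho\Lambda_d<1,\\[2mm] \infty,&\rho\Lambda_d\ge1.\end{cases}$$

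If each image is restricted to one concept, the supremum is finite for all $d$ and all $\alpha,\beta,\gamma\in(0,1)$.

See Appendix C for the proof. For MultiVCRankI, the finite value is $1/(1-(1-\alpha)\Lambda_d)$.

### F. Growth Above the Threshold

**Theorem 3:** Let the features lie in $\mathbb R^d$, suppose that $\rho\Lambda_d>1$, and put $\theta=\ln(1/\rho)/\ln\Lambda_d\in(0,1)$.

(i) Every solution of (2) satisfies $\|x\|_\infty\le C\varepsilon^\theta$, where $C$ depends only on $\alpha,\beta,d$.

(ii) Let $s\ge2$ be finite with $\lambda_s<\Lambda_d$, as holds for all large $s$. For some $\nu>0$, there are arbitrarily large databases with $s$ concepts that have, under uniform priors, a solution with $\|x\|_\infty\ge m^{-1+\nu}$.

(iii) Fix the restart parameters and $\chi>0$. For every sufficiently large $d$, there are arbitrarily large databases with $d$ concepts that have, under uniform priors, a solution with $\|x\|_\infty\ge m^{-(1+\chi)\theta}$.

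See Appendix D for the proof.

## IV. NUMERICAL ILLUSTRATION

Table I evaluates the formulas for MultiVCRankI. Its rows correspond to the customary PageRank value of $\alpha$, the endpoint of the uniqueness range in [1], and a learned value reported in [1].

**TABLE I. Exponents and critical dimensions**

| $\alpha$ | $\kappa_2$ | $\kappa_\infty$ | Largest $d$ with $\Gamma_d<\infty$ | Smallest $d$ with $\lambda_2<\Lambda_d$ |
|---|---|---|---|---|
| 0.15 | 0.436 | 0.234 | 1 | 3 |
| 0.50 | 1.585 | 1.000 | 4 | 8 |
| 0.84 | 3.524 | 2.644 | 12 | 17 |

For $\alpha=0.84$ and $d=12$, no score in any database exceeds ten times the largest prior. For $d=13$ there is no finite bound, and from $d=17$ two concepts suffice for polynomial growth.

The experiments of [1] have $(\ln m)^2<107$ and over a thousand features, so their dimensions satisfy the hypothesis of Theorem 1. Our lower bounds are nevertheless asymptotic worst cases. They do not assert that those datasets contain hubs.

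## V. CONCLUDING REMARKS

We have determined the order of the largest possible MultiVCRank score in high dimension, and the exact condition under which fixed dimension excludes arbitrarily strong hubs. In both settings, several concepts per image permit a concentration of score that a single Gaussian graph cannot produce.

Two questions remain open in fixed dimension. For a fixed finite $s\ge2$, our results place the threshold for $\Lambda_d$ only between $1/\rho$ and $\lambda_s$. Also, the exponent in Theorem 3(i) is shown to be sharp only as $d\to\infty$.

## APPENDIX A: PROOF OF LEMMA 2

Write $D_j\ge1$ for the diagonal entries of $D$, and put $|q|_A^2=q^TAq$ and $|q|_D^2=q^TDq$. Then

$$|q|_D^2-|q|_A^2=\tfrac12\sum_{j,l}A_{jl}(q_j-q_l)^2\ge0.\tag{5}$$

The Gaussian kernel is positive semidefinite, so $K(g,u)=\langle\phi(g),\phi(u)\rangle$ for a map $\phi$ into a Hilbert space. By translation invariance, $\|\sum_jq_j\phi(g_j+\xi)\|=|q|_A$ for every $\xi\in\mathbb R^d$. Fix a row $i$, and translate the points so that $g_i=0$.

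*A weighted estimate.* Put $q^{(t)}_j=(W^t)_{ij}\,e^{\xi\cdot g_j}$. The identity $e^{\xi\cdot(g-u)}K(g,u)=e^{\|\xi\|^2/4}K(g,u+\xi/2)$ gives

$$D_jq^{(t+1)}_j=e^{\|\xi\|^2/4}\Big\langle\phi(g_j),\sum_lq^{(t)}_l\phi(g_l+\xi/2)\Big\rangle .$$

Multiply by $q^{(t+1)}_j$ and sum over $j$. The Cauchy–Schwarz inequality yields

$$|q^{(t+1)}|_D^2\le e^{\|\xi\|^2/4}\,|q^{(t+1)}|_A\,|q^{(t)}|_A .$$

Since $|q^{(0)}|_A=1$, induction and (5) give, for $t\ge1$,

$$\sum_jD_j\,(W^t)_{ij}^2\,e^{2\xi\cdot g_j}\le e^{t\|\xi\|^2/2}.\tag{6}$$

Taking $\xi=0$ proves (a). This case uses only that $A$ is a nonnegative Gram matrix with unit diagonal.

*A Gaussian sum.* For $0<\tau<1$, let $\mu_\tau$ be the centred normal law with covariance $\frac{1-\tau}{2\tau}I$. Direct integration gives

$$\int K(g,u)\,d\mu_\tau(u)=\tau^{d/2}e^{-\tau\|g\|^2},\qquad \iint K\,d\mu_\tau\, d\mu_\tau=\Big(\frac{\tau}{2-\tau}\Big)^{d/2}.$$

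Put $q_j=e^{-\tau\|g_j\|^2}/D_j$. By Cauchy–Schwarz and (5),

$$\tau^{d/2}|q|_D^2=\Big\langle\sum_jq_j\phi(g_j),\int\phi\,d\mu_\tau\Big\rangle\le|q|_D\Big(\frac{\tau}{2-\tau}\Big)^{d/4}.$$

Hence

$$\sum_j\frac{e^{-2\tau\|g_j\|^2}}{D_j}\le\big(\tau(2-\tau)\big)^{-d/2}.\tag{7}$$

For $\tau=1/2$, the left side is the sum of row $i$ of $W$. This proves (b).

For (c), take $\tau=1/(2t)$ and average (6) over $\xi\sim N(0,\tau I)$:

$$\sum_jD_j\,(W^t)_{ij}^2\,e^{2\tau\|g_j\|^2}\le2^{d/2}.$$

Combining this with (7) by Cauchy–Schwarz gives $\big(\sum_j(W^t)_{ij}\big)^2\le(8t/3)^{d/2}$. ∎

## APPENDIX B: PROOF OF THEOREM 1

### A. Upper Bounds

By (4), it suffices to bound $h(v)$ for $v\ge0$ with $\|v\|_1\le1$ and $\|v\|_\infty\le\varepsilon$.

If $s=1$, the hyperedges are disjoint, and $B^t=\sum_kz_k^tB_k^t$ for $t\ge1$. Lemma 2(a) gives $\|B^tv\|_\infty\le\|v\|_2\le\sqrt\varepsilon$, and the claim follows.

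Let $2\le s\le\infty$. Put $\lambda=\lambda_s$, $p_k=\rho z_k$ and $G_k=\sum_{t\ge1}p_k^tB_k^t$. Expand $h(v)$ over sequences of concepts, and group the sequences by their number $R$ of maximal constant runs. This gives $h(v)=\sum_{R\ge0}u_R$, where $u_0=v$ and

$$u_{1,k}=G_kv,\qquad u_{R+1,k}=G_k\sum_{k'\ne k}u_{R,k'},\qquad u_R=\sum_ku_{R,k}\quad(R\ge1).$$

The vector $u_{R,k}$ is supported on $E_k$. Column $j$ of $G_k$ has sum $p_k/(1-p_k)$ if $j\in E_k$, and is zero otherwise.

*Step 1: each run costs a factor $\lambda$ in mass.* The function

$$f(p)=\frac{\lambda p}{1+(\lambda-1)p}$$

is increasing and concave, with $f(0)=0$. For finite $s$ and every image $j$, Jensen's inequality and the definition of $\lambda_s$ give

$$\sum_{k:\,j\in E_k}f(p_k)\le s\,f(\rho/s)=1.\tag{8}$$

For $s=\infty$, the same sum is at most $\lambda\sum_kp_k=1$.

Define $Y_R=\sum_k(1-f(p_k))\|u_{R,k}\|_1$. Since $\lambda(1-f(p))\,p/(1-p)=f(p)$, Eq. (8) gives $\lambda Y_1\le1$ and

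$$\lambda Y_{R+1}=\sum_{k'}\sum_{j\in E_{k'}}(u_{R,k'})_j\sum_{k\ne k':\,j\in E_k}f(p_k)\le Y_R .$$

Consequently, for all $R\ge0$,

$$\|u_R\|_1\le\frac{\lambda^{-R}}{1-f(\rho)}.\tag{9}$$

*Step 2: each run takes at most one square root.* By Lemma 2(a),

$$\|u_{R+1}\|_\infty\le\sum_k\frac{p_k}{1-p_k}\|u_R\|_2\le\frac{\rho}{1-\rho}\sqrt{\|u_R\|_1\|u_R\|_\infty}.$$

By (9), the numbers $Z_R=\lambda^R\|u_R\|_\infty$ satisfy $Z_{R+1}\le C_0\sqrt{Z_R}$ for a constant $C_0\ge1$. Since $Z_0\le\varepsilon$, induction gives $Z_R\le C_0^2\,\varepsilon^{2^{-R}}$. Writing $H=\ln(1/\varepsilon)$, we obtain

$$\|h(v)\|_\infty\le C_0^2\,H^{-\kappa_s}\sum_{R\ge0}(2^{-R}H)^{\kappa_s}e^{-2^{-R}H}.$$

The last sum is at most $\sum_{j\in\mathbb Z}2^{(j+1)\kappa_s}e^{-2^j}$, which is finite and independent of $H$. This proves the upper bound.

### B. Stars and Funnels

A *star* consists of a *core* of images at the origin and a *cloud* of further images. We choose clouds by a deletion argument.

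Suppose that two independent points from some distribution have expected affinity at most $\bar t$. Then its support contains $N$ points, repetitions allowed, such that

$$\text{each has total affinity at most }1+4N\bar t\text{ to the }N\text{ points.}\tag{10}$$

Indeed, draw $2N$ points. For some outcome, the total affinity of a point to the others is on average at most $2N\bar t$. At least $N$ points then have total at most $4N\bar t$, and we keep $N$ of them.

Given $s\ge2$ and sizes $M_0=1,M_1,\dots,M_L$, a *funnel* is the following database.

- Level $l$ consists of $s$ disjoint groups $V_{l,1},\dots,V_{l,s}$ of $M_l$ images each. There may also be spare images. Every image belongs to all $s$ concepts.
- In concept $k$ there are $L$ disjoint stars. The $l$th has core $V_{l-1,k}$ and cloud $\bigcup_{k'\ne k}V_{l,k'}$, of size $N_l=(s-1)M_l$.
- In concept $k$, the images outside these stars share one further point. The stars and this point are translated so far apart that all affinities between them are at most $1/m$. These affinities add at most $1$ to any column sum.

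We place the features for concept $1$ and transport them by the cyclic shift $V_{l,k}\to V_{l,k+1}$, which fixes the spare images. The database is then cyclic. With uniform priors, Lemma 1 gives a solution with uniform $z$.

Let $X_l$ be the total mass of $h(o)$ on level $l$. Suppose that, in each $l$th star, one step takes every cloud image to the core with probability at least $\eta_l$. Suppose also that it keeps every core image in the core with probability at least $\eta_l'$. An image of level $l$ lies in $s-1$ of these clouds, and an image of level $l-1$ lies in one of these cores. From $h(o)=o+\rho Bh(o)$ and (4),

$$X_{l-1}\ge\rho\Big(\frac{s-1}{s}\,\eta_lX_l+\frac1s\,\eta_l'X_{l-1}\Big),\qquad\|x\|_\infty\ge \frac{c\,X_0}{s}.\tag{11}$$

### C. Lower Bounds

Let $N\le m$ and $d\ge(\ln m)^2$. Consider the uniform distribution on $\{\pm\sqrt{\ln N/(2d)}\}^d$. Every point has affinity $N^{-1/2}$ to the origin. Two independent points have expected affinity

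$$N^{-1}\cosh(\ln N/d)^d\le\sqrt e/N .$$

By (10), there is a cloud of $N$ such points in which each has total affinity at most $8$ to the cloud.

For $s=1$, use one core image and such a cloud with $N=m-1$. Each cloud image has column sum at most $9$. The core entry of $h(o)$ is therefore at least $\rho\sqrt{m-1}/(9m)$, and (4) proves the claim.

For $s\ge2$, put $\bar M_l=2^{2^l+2l-1}$. Then $\bar M_0=1$ and $\bar M_{l-1}^2/\bar M_l=2^{2l-5}$. Let $L$ be the largest integer with $2s\sum_{l<L}\bar M_l\le m$. For large $m$ we have $L\ge2$. Set

$$M_l=\bar M_l\quad(l<L),\qquad M_L=\lfloor m/(4s)\rfloor,$$

and let the remaining images be spare. Maximality gives $m<4s\bar M_L$, so $M_L\le\bar M_L$. Moreover,

$$X_L\ge sM_L/m\ge1/8,\qquad 2^{L-1}\le\log_2\bar M_{L-1}\le\log_2m .$$

Build the funnel with the clouds just described, and put

$$\omega_l=M_{l-1}/\sqrt{N_l}\ \ge\ 2^{l-5/2}/\sqrt{s-1}.$$

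In the $l$th star, a cloud image has total affinity $\omega_l$ to the core, and column sum at most $\omega_l+9$. A core image has total affinity $M_{l-1}$ to the core, and column sum at most $M_{l-1}+2\sqrt{N_l}$. We may thus take $\eta_l=\eta_l'=\omega_l/(\omega_l+9)$.

Using $s\le2(s-\rho)$, Eq. (11) gives

$$X_{l-1}\ge\frac{(s-1)\rho}{s(1+9/\omega_l)-\rho}\,X_l\ge\frac{X_l}{\lambda_s(1+18/\omega_l)}.$$

The sum $\sum_l1/\omega_l$ is bounded independently of $m$. Hence

$$\|x\|_\infty\ge c\,\lambda_s^{-L}\ge c\,(2\log_2m)^{-\kappa_s}.\qquad∎$$

## APPENDIX C: PROOF OF THEOREM 2

### A. Upper Bounds

By Lemma 2(b), all row sums of $B$ are at most $\Lambda_d$. If $\rho\Lambda_d<1$, Eq. (3) gives

$$\frac{\|x\|_\infty}{\varepsilon}\le\sum_{t\ge0}w_t\Lambda_d^t=\frac{1+a\Lambda_d}{1-ab\Lambda_d^2}.\tag{12}$$

The same bound holds for $y$, with $a$ and $b$ interchanged.

With one concept per image, $B^t=\sum_kz_k^tB_k^t$ for $t\ge1$. Lemma 2(c) then bounds the ratio by $1+\sum_{t\ge1}w_t(3t)^{d/4}$, which is always finite.

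### B. A Gaussian Star

Let $g_0=0$, and let $g_1,g_2,\dots$ be independent with law $\mu=\mu_{1/2}$. Let $W$ be the matrix of Lemma 2 for $g_0,\dots,g_N$, and put $S_t=\sum_{j=1}^N(W^t)_{0j}$. We claim that

$$\liminf_{N\to\infty}\mathbb E\,S_t\ge\Lambda_d\qquad(t\ge1).\tag{13}$$

In $S_t$, keep only the paths through $t$ distinct cloud points. By exchangeability,

$$\mathbb E\,S_t\ge\frac{N(N-1)\cdots(N-t+1)}{N^t}\;\mathbb E\prod_{j=1}^t\frac{K(g_{j-1},g_j)}{D_j/N}.$$

By the strong law of large numbers, $D_j/N\to\psi(g_j)$ almost surely, where $\psi(g)=2^{-d/2}e^{-\|g\|^2/2}$. Fatou's lemma bounds the limit inferior below by $(\mathcal W^t1)(0)$, where

$$(\mathcal WF)(g)=\int K(g,u)\frac{F(u)}{\psi(u)}\,d\mu(u).$$

This positive operator satisfies $\mathcal W\psi=\psi$ and

$$(\mathcal W1)(g)=\Lambda_d\,e^{-\|g\|^2/3}\ge\Lambda_d\,\psi(g)/\psi(0).$$

Hence $(\mathcal W^t1)(0)\ge\Lambda_d$, which proves (13).

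### C. A Tree of Stars

Fix a cloud $g_1,\dots,g_N$, integers $s\ge2$ and $L\ge1$, and $\zeta\in(0,1)$. The images are the words

$$(k_1,j_1)\cdots(k_R,j_R),\qquad 0\le R\le L,$$

with $k_i\in\mathbb Z_s$, $k_i\ne k_{i+1}$ and $1\le j_i\le N$. The empty word is the *root*, and the words of length $L$ are the *leaves*. There are $m\le2(sN)^L$ images.

For each non-leaf and each $k$ other than its last concept (every $k$, for the root), form a star in concept $k$. The word is its core, and the extension by $(k,j)$ is placed at $g_j$. The hyperedge $E_k$ is the union of these stars, which are disjoint. A leaf belongs to exactly one concept.

Separate the stars so far that $B_k\ge\zeta B_k^\circ$ entrywise, where $B_k^\circ$ has one block $W$ for each star. Do this for one concept and transport the placement by adding $1$ to every $k_i$. The database is then cyclic. Take uniform priors and the solution of Lemma 1.

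If consecutive concepts among $k_1,\dots,k_R$ differ, $R\le L$, and all $t_i\ge1$, then descending the tree gives

$$\big[(B_{k_1}^\circ)^{t_1}\cdots(B_{k_R}^\circ)^{t_R}\mathbf 1\big]_{\rm root}\ge S_{t_1}\cdots S_{t_R}.\tag{14}$$

### D. Sharpness

By (13), we can choose a cloud with $S_1\ge\zeta\Lambda_d$. Keeping only runs of length one in (14), we get

$$[B^t\mathbf 1]_{\rm root}\ge\big((1-1/s)\zeta^2\Lambda_d\big)^t\qquad(0\le t\le L).$$

The vectors $v_0,v_1$ are constant. If $\ell/m$ is the smaller of their two values, Eq. (3) gives

$$m\,x_{\rm root}\ge\ell\sum_{t=0}^Lw_t\big((1-1/s)\zeta^2\Lambda_d\big)^t.\tag{15}$$

We let $s\to\infty$, then $\zeta\to1$, and then $L\to\infty$.

If $\rho\Lambda_d\ge1$, the right side is unbounded, because $\ell\ge\min(\alpha,\beta)$.

Suppose that $\rho\Lambda_d<1$. For fixed $N$ and $L$, the proportion of non-leaves tends to zero as $s\to\infty$. By (12), so does their total score under $x$ and under $y$. Each leaf has column sum $1/s$ in $B$. Hence $\delta(x),\delta(y)\to1$, and so $\ell\to1$. The limit of (15) is then the right side of (12). ∎

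## APPENDIX D: PROOF OF THEOREM 3

*(i)* For $v=v_0,v_1$ we have $\|B^tv\|_\infty\le\min(1,\Lambda_d^t\varepsilon)$. The terms $\rho^t\min(1,\Lambda_d^t\varepsilon)$ grow geometrically up to $t_0=\ln(1/\varepsilon)/\ln\Lambda_d$ and decay geometrically afterwards. Their sum is at most $C\rho^{t_0}=C\varepsilon^\theta$. Now apply (4).

*(ii)* At $p=\rho/s$, the quantity $(s-1)\Lambda_d\,p/(1-p)$ equals $\Lambda_d/\lambda_s>1$. Choose $0<p<\rho/s$ at which it still exceeds $1$. By (13) and Fatou's lemma, some finite cloud has

$$\Phi=(s-1)\sum_{t\ge1}p^tS_t>1.$$

Build the tree of Appendix C with this cloud and $\zeta=ps/\rho$. Summing (14) over all concept sequences with exactly $L$ runs gives $[h(\mathbf 1)]_{\rm root}\ge\Phi^L$. By (4), $m\,x_{\rm root}\ge c\,\Phi^L$. Since $m\le2(sN)^L$, the claim holds for all large $L$ with any $\nu\in(0,\ln\Phi/\ln(sN))$.

*(iii)* Let $d\ge3$, and consider the uniform distribution on the sphere of squared radius $d/3$. Its points have affinity $\tau=e^{-d/3}$ to the origin. Two independent points whose angle has cosine $u$ have affinity $\tau e^{d(2u-1)/3}$, and $u$ has density at most $\sqrt d\,(1-u^2)^{(d-3)/2}$ on $[-1,1]$.

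The maximum of $\sqrt{1-u^2}\,e^{(2u-1)/3}$ is $\sqrt3/2$, attained at $u=1/2$. The expected affinity is therefore at most

$$2e\sqrt d\,(\sqrt3/2)^{d-3}\,\tau\le\bar t:=9\sqrt d\,\tau/\Lambda_d .$$

For large $d$, put $Q=\lfloor\Lambda_d/d^3\rfloor\ge2$. Build a funnel with $s=d$, $M_l=Q^l$ and no spare images, so that $X_L\ge1/2$. Choose its clouds on this sphere by (10).

A cloud image of the $l$th star has total affinity $M_{l-1}\tau$ to the core, and column sum at most $M_{l-1}\tau+2+4N_l\bar t$. Since $4N_l\bar t\le36\,d^{-3/2}M_{l-1}\tau$, we may take

$$\eta_l=\big(1+36\,d^{-3/2}\big)^{-1}\Big(1+\frac{2}{\tau Q^{l-1}}\Big)^{-1},\qquad\eta_l'=0.$$

For fixed $d$, the product over $l$ of the second factors is bounded away from zero. Eq. (11) now gives

$$\|x\|_\infty\ge c\,\rho_d^L,\qquad\rho_d=\frac{\rho\,(1-1/d)}{1+36\,d^{-3/2}} .$$

Since $m\ge Q^L$, it follows that $\|x\|_\infty\ge c\,m^{-\theta'}$ with $\theta'=\ln(1/\rho_d)/\ln Q$. Finally, $\theta'/\theta\to1$ as $d\to\infty$. For every $d$ with $\theta'<(1+\chi)\theta$, the claim holds for all large $L$. ∎

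## REFERENCES

[1] X. Li, Y. Ye, and M. K. Ng, "MultiVCRank with applications to image retrieval," *IEEE Trans. Image Process.*, vol. 25, 2016.

[2] M. Radovanović, A. Nanopoulos, and M. Ivanović, "Hubs in space: Popular nearest neighbors in high-dimensional data," *J. Mach. Learn. Res.*, vol. 11, 2010.

[3] H. Jégou, C. Schmid, H. Harzallah, and J. Verbeek, "Accurate image search using the contextual dissimilarity measure," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 32, 2010.

[4] M. K. Ng, X. Li, and Y. Ye, "MultiRank: Co-ranking for objects and relations in multi-relational data," in *Proc. ACM SIGKDD*, 2011.

[5] X. Li, M. K. Ng, and Y. Ye, "HAR: Hub, authority and relevance scores in multi-relational data for query search," in *Proc. SIAM Int. Conf. Data Mining*, 2012.

[6] D. F. Gleich, L.-H. Lim, and Y. Yu, "Multilinear PageRank," *SIAM J. Matrix Anal. Appl.*, vol. 36, 2015.

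[7] Y. Volkovich, N. Litvak, and D. Donato, "Determining factors behind the PageRank log-log plot," arXiv:0704.2694, 2007.

[8] C. J. Stone, "Consistent nonparametric regression," *Ann. Statist.*, vol. 5, 1977.

[9] L. Devroye and A. Krzyżak, "An equivalence theorem for $L_1$ convergence of the kernel regression estimate," *J. Statist. Plann. Inference*, vol. 23, 1989.

[10] J. M. Aldaz, "A characterization of the uniform strong type (1,1) bounds for averaging operators," arXiv:1902.11080, 2019.

[11] A. D. Wyner, "Capabilities of bounded discrepancy decoding," *Bell Syst. Tech. J.*, vol. 44, 1965.

[12] E. B. Davies, "Explicit constants for Gaussian upper bounds on heat kernels," *Amer. J. Math.*, vol. 109, 1987.

[13] H. Vogt, "$L_\infty$-estimates for the torsion function and $L_\infty$-growth of semigroups satisfying Gaussian bounds," *Potential Anal.*, vol. 51, 2019.

[14] W. Woess, *Random Walks on Infinite Graphs and Groups*. Cambridge University Press, 2000.
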